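\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,float}
\usepackage{algpseudocode,algorithm}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Imag}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Stable Reconstruction of Spatial Consensus Networks:\\ A Cube-Root Law for the Constrained Lyapunov Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
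\maketitle

\begin{abstract}
The Laplacian of a consensus network solves a sign-constrained Lyapunov equation whose coefficients come from one free trajectory. In a large network, the Gramian in this equation is numerically singular. We show that the constraints nevertheless stabilize the equation for \emph{spatial} networks, that is, bounded-degree networks with uniform polynomial volume growth and two-sided Gaussian heat kernel bounds. Evenly deployed sensor networks are examples. We assume a standard Gaussian initial state and independent weights with bounded densities on a positive compact interval; the unweighted grid is also allowed. For $n$ nodes, it suffices to measure the trajectory to $O((\log n)^{1/3})$ digits over a time $\exp(O((\log n)^{1/3}))$. A linear program, consisting of the constrained equation and a loose degree bound, then recovers all but a vanishing expected fraction of the edges. Conversely, if the node labels are random and the errors are worst-case, no method succeeds with $o((\log n)^{1/3})$ digits, however long it observes.
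\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} networks can be observed but not excited. A group of sensors running an averaging protocol, for example, produces one transient and then comes to rest. The aim of \emph{network reconstruction} is to determine from such a record which nodes interact, and how strongly.

What is known depends on whether the data keep receiving new randomness. For \emph{stochastic} networks they do, and a sparse state matrix can be learned, under incoherence conditions, from a trajectory of length logarithmic in the number $n$ of nodes \cite{Bento,Fattahi}. Repeated experiments with independent initial states play a similar role \cite{Segarra}.

For one \emph{deterministic} trajectory, the theory mostly concerns uniqueness from exact data \cite{Stanhope,Casolo,Boulle}. Our starting point is the work of van Waarde, Tesi and Camlibel \cite{WTC}. They prove that a trajectory determines an undirected network exactly when a constrained Lyapunov equation has one solution. They also show by example that the sign constraints of a Laplacian can give uniqueness although the Gramian of the trajectory is singular, and they reconstruct a geometric sensor network numerically.

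Uniqueness does not settle whether the method can work on a large network. The Gramian has very low numerical rank, and Prasse and Van Mieghem \cite{Prasse} argue from this phenomenon that reconstruction from one trajectory is impossible in practice. Near-unidentifiability of sparse systems is studied in \cite{Casolo}, and stability under noise is listed as an open direction in \cite{Boulle}. We are not aware of a published stability theorem for the constrained equation of \cite{WTC} at a precision where its Gramian is singular.

We prove such a theorem for spatial networks, which include evenly deployed sensor networks in every dimension. There are three contributions. The first two assume a Gaussian initial state and either independent weights with bounded densities or an unweighted grid. First, \emph{every} Laplacian with bounded diagonal that satisfies the equation to $C(\log n)^{1/3}$ digits, over a long enough horizon, is close to the true one on average over the nodes. Second, a linear program therefore recovers all but a vanishing fraction of the edges from data of this precision. It needs neither node positions nor a sparsity penalty, and the measured Gramian may have rank $O((\log n)^{2/3})$. Third, no method can work with fewer digits, up to a constant factor. Both the long horizon and the geometry matter: on a bounded horizon, or on an expander, every method needs at least $(\log n)^{1/2-o(1)}$ digits.

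Several ingredients have precedents. Nonnegativity can replace a sparsity penalty in regression \cite{Donoho,Slawski}, although for bounded sparsity the standard guarantees call for at least $c\log n$ equations per row. Our use of the Laplacian quadratic form is related to graph learning from smooth signals \cite{Dong,Kalofolias} and to diffusion maps \cite{Coifman}. The exponent three is known from the metric entropy of Laplace transforms and from small deviations of certain explicit Gaussian processes \cite{Gao,Aurzada}. Here we obtain it on irregular graphs, using only heat kernel bounds. Finally, we control nearly repeated eigenvalues by Minami's estimate \cite{Minami}, an idea due to Klein and Molchanov \cite{Klein}.

Section \ref{sec:prelim} collects background, and Section \ref{sec:problem} states the problems. Section \ref{sec:stability} proves stability of the equation. Section \ref{sec:reconstruction} gives the algorithm and the matching lower bound. Sensor networks are treated in Section \ref{sec:example}, and Section \ref{sec:conclusions} concludes.

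\section{Preliminaries}
\label{sec:prelim}

The Euclidean norm and its induced matrix norm are denoted by $\norm{\cdot}$. For a matrix $M$ we put $\norm{M}_1:=\sum_{i,j}|M_{ij}|$ and $\norm{M}_{\max}:=\max_{i,j}|M_{ij}|$. For a polynomial $q$, we write $\norm{q}_1$ for the sum of the absolute values of its coefficients. The standard basis vectors are $e_i$, the vector of ones is $\one$, and $\one_F$ is the indicator of a set $F$. Throughout,
\[
\ell:=(\log n)^{1/3}.
\]
We fix parameters $d\ge2$, $a\in(0,1]$, $\nu\ge1$ and $\Lambda\ge1$. The letters $c$ and $C$ denote positive constants that depend only on these parameters and may change from line to line. Numbered constants keep their values. All results are for sufficiently large $n$, in terms of the same parameters.

\subsection{Preliminaries on spatial networks}

Let $G$ be a connected simple graph on $\{1,\dots,n\}$, with edge set $E$ and degrees at most $d$. Its graph distance is $\rho$, and $B(i,r):=\{j\mid\rho(i,j)\le r\}$. An edge $f=\{i,j\}$, oriented arbitrarily, has an \emph{edge vector} $b_f:=e_i-e_j$ and a weight $w_f\in[a,1]$. The Laplacian is $L:=\sum_{f\in E}w_fb_fb_f^\top$. Its spectrum lies in $[0,2d]$.

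\begin{dfn}
\label{def:spatial}
We call $L$ \emph{spatial} if, for all nodes $i$ and $j$,
\begin{equation}
\label{eq:volume}
\Lambda^{-1}r^\nu\le|B(i,r)|\le\Lambda r^\nu
\end{equation}
whenever $1\le r\le n^{1/\nu}$, and
\begin{equation}
\label{eq:heat}
\Lambda^{-1}t^{-\nu/2}e^{-\Lambda\rho(i,j)^2/t}\le(e^{-Lt})_{ij}\le\Lambda t^{-\nu/2}e^{-\rho(i,j)^2/(\Lambda t)}
\end{equation}
whenever $\max\{1,\rho(i,j)\}\le t\le n^{1/\nu}$.
\end{dfn}

Thus diffusion on the network resembles diffusion in $\nu$-dimensional space, up to constants. No periodicity is required. Section \ref{sec:example} gives a geometric sufficient condition.

\subsection{Preliminaries on consensus dynamics}

We consider the system
\begin{equation}
\label{eq:system}
\dot x(t)=-Lx(t),\qquad x(0)=x_0.
\end{equation}
The matrix $e^{-Lt}$ is stochastic, and neither $\norm{x(t)}$ nor $\norm{x(t)}_{\max}$ increases with $t$. Indeed, $e^{-Lt}$ describes a walk that takes a Poisson number of steps, with mean $dt$, according to $I-L/d$. Markov's inequality for the exponential of this number gives
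\begin{equation}
\label{eq:poisson}
\sum_{j:\,\rho(i,j)\ge r}(e^{-Lt})_{ij}\le e^{2dt-r}.
\end{equation}
Following \cite{WTC}, define
\begin{equation}
\label{eq:PQ}
P:=\int_0^Tx(t)x(t)^\top dt,\qquad Q:=x(T)x(T)^\top-x(0)x(0)^\top.
\end{equation}
Integrating the derivative of $xx^\top$ shows that $LP+PL+Q=0$.

\subsection{Preliminaries on random matrices}

For a complex square matrix $A$, let $\Imag A:=(A-A^*)/(2\mathrm{i})$. We use the following inequality of Minami \cite{Minami}, in the form given in \cite{Graf}. If $A\in\mathbb{C}^{2\times2}$ and $\Imag A$ is positive definite, then
\begin{equation}
\label{eq:minami}
\int_{\mathbb{R}^2}\det\Imag\big[(\diag(s_1,s_2)-A)^{-1}\big]\,ds_1\,ds_2\le\pi^2.
\end{equation}
The integrand is positive.

\section{Problem formulation}
\label{sec:problem}

Our positive results use the following assumption.

\begin{assumption}
\label{as:main}
The graph $G$ is deterministic, and $L$ is spatial for every realization of the weights. The initial state is standard Gaussian and independent of the weights. In addition, one of the following holds:
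\begin{enumerate}
\item[(a)] the weights are independent, and each has a density on $[a,1]$ bounded by $\Lambda$;
\item[(b)] $\nu$ is an integer and $G$ is the grid $\{1,\dots,n^{1/\nu}\}^\nu$ with unit weights.
\end{enumerate}
\end{assumption}

The observer knows neither the graph nor its geometry, and searches the polytope
\[
\mathcal{L}_d:=\{S\in\mathbb{R}^{n\times n}\mid S=S^\top,\ S\one=0,\ S_{ij}\le0\text{ for }i\ne j,\ S_{ii}\le d\}.
\]
These are the Laplacian constraints of \cite{WTC}, together with a bound on the diagonal. The bound need not be tight, and $\mathcal{L}_d$ contains Laplacians of all graphs, including complete ones. Every $S\in\mathcal{L}_d$ has absolute row sums at most $2d$. Hence $\norm{S-L}\le4d$ and $\norm{S-L}_1\le4dn$.

\begin{dfn}
The \emph{ambiguity} of the constrained Lyapunov equation at horizon $T$ and tolerance $\varepsilon$ is
\[
\mathcal{A}(T,\varepsilon):=\max\big\{\tfrac1n\norm{S-L}_1\;\big|\;S\in\mathcal{L}_d,\ \norm{SP+PS+Q}_{\max}\le\varepsilon\big\}.
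\]
\end{dfn}

Unique solvability in $\mathcal{L}_d$ means that $\mathcal{A}(T,0)=0$. We ask for a stable version of this property.

\begin{problem}
\label{pr:stability}
Find horizons and tolerances for which $\Ex\mathcal{A}(T,\varepsilon)\to0$ as $n\to\infty$.
\end{problem}

A \emph{measurement of precision $\sigma$} is a measurable signal $y$ such that
\begin{equation}
\label{eq:noise}
\norm{y(t)-x(t)}_{\max}\le\sigma\quad\text{for all }t\in[0,T].
\end{equation}
The error may depend on the trajectory, as rounding errors do. We call $\log(1/\sigma)$ the number of digits.

\begin{problem}
\label{pr:digits}
Determine how many digits are needed to compute from $y$ an edge set $\hat E$ with $\Ex|\hat E\triangle E|=o(n)$, and give an efficient method that attains this order.
\end{problem}

\begin{remark}
Problem \ref{pr:stability} requires some condition on the weights. Suppose that three mutually adjacent nodes of an unweighted graph have the same other neighbors. All zero-sum vectors supported on them are eigenvectors for one eigenvalue. Some unit vector $v$ of this kind is orthogonal to $x_0$, and hence to the whole trajectory. For small $s>0$, the matrix $L-svv^\top$ belongs to $\mathcal{L}_d$ and solves the equation exactly. If there are $cn$ disjoint triples of this kind, then even $\mathcal{A}(T,0)$ stays bounded away from zero.
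\end{remark}

\section{Main results: stability of the constrained Lyapunov equation}
\label{sec:stability}

The following theorem answers Problem \ref{pr:stability}.

\begin{theorem}
\label{th:main}
Under Assumption \ref{as:main}, there is a constant $C_0$ such that
\[
\Ex\mathcal{A}(T,\varepsilon)\le C(\log n)^{-c}
\]
whenever $T\ge e^{C_0\ell}$ and $0\le\varepsilon\le e^{-C_0\ell}$.
\end{theorem}

The proof has three steps. We first show that distant nodes are very unlikely to have similar trajectories. Since a Laplacian that fits the data must dissipate energy at the correct rate, it can then put little weight on distant pairs. Finally, we determine the entries between nearby nodes.

The first two steps hold for every fixed spatial $L$ and a standard Gaussian $x_0$. Conditions (a) and (b) enter only in the third.

\subsection{Separation of distant nodes}

We begin with a single time scale $\tau$. The next lemma says that the samples of a diffusion cannot nearly satisfy a short linear recurrence. Such a recurrence would prevent heat that has not yet reached a region from arriving soon afterwards.

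\begin{lemma}
\label{lem:single}
There is a constant $C_1$ with the following property. Let $k\ge1$ be an integer, let $\tau\ge C_1k^2$, and suppose that $C_1k\tau\le\min\{\rho(i,j),n^{1/\nu}\}$. Then every monic polynomial $q$ of degree $k$ with all roots in $[0,1]$ satisfies
\[
\norm{q(e^{-L\tau})(e_i-e_j)}\ge e^{-C_1k}\tau^{-\nu/4}.
\]
\end{lemma}

\begin{IEEEproof}
Let $M$ be a large integer constant, chosen below, and take $C_1\ge(4d+36)M^2$. Put
\[
W:=e^{-L\tau},\qquad u:=e_i-e_j,\qquad N:=M^2k,\qquad R:=\lceil Mk\sqrt\tau\rceil.
\]
Then $3R\le6Mk\sqrt\tau\le\tau$. Let $F$ be a ball of radius $\sqrt\tau$ centered at a node at distance $2R$ from $i$. Its nodes are at distance between $R$ and $3R$ from $i$, and at least $\rho(i,j)/2$ from $j$. By \eqref{eq:volume}, \eqref{eq:heat} and \eqref{eq:poisson},
\begin{align*}
\one_F^\top W^me_i&\le\Lambda^2e^{-M^2k/\Lambda}&&(0\le m<k),\\
\one_F^\top W^Ne_i&\ge A_k:=\Lambda^{-2}N^{-\nu/2}e^{-36\Lambda k},\\
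\one_F^\top W^me_j&\le e^{2dN\tau-\rho(i,j)/2}\le e^{-M^2k}&&(0\le m\le N).
\end{align*}
All left-hand sides are nonnegative. In particular, $|\one_F^\top W^mu|\le\Lambda^2e^{-M^2k/\Lambda}$ for $m<k$.

Let $z_1,\dots,z_k$ be the roots of $q$. Newton's interpolation formula reads
\[
z^N=\sum_{m=0}^{k-1}\alpha_m\prod_{s=1}^m(z-z_s)+\psi(z)q(z),
\]
where $\alpha_m$ and $\psi(z)$ are divided differences of $z^N$ of orders $m$ and $k$. By the mean value theorem, $|\alpha_m|\le\binom Nm$, and $|\psi|\le\binom Nk$ on $[0,1]$. The $m$-th product has coefficient norm at most $2^m$, and $\sum_{m\le k}\binom Nm\le(eM^2)^k$. Substituting $W$ for $z$, and multiplying by $\one_F^\top$ and $u$, we obtain
\[
A_k\le e^{-M^2k}+(2eM^2)^k\Lambda^2e^{-M^2k/\Lambda}+(eM^2)^k\norm{\one_F}\,\norm{q(W)u}.
\]
Now $A_k\ge\big(\Lambda^2(eM^2)^{\nu/2}e^{36\Lambda}\big)^{-k}$. We can therefore fix $M$ so that the first two terms on the right sum to at most $A_k/2$ for all $k\ge1$. Since $\norm{\one_F}\le\Lambda^{1/2}\tau^{\nu/4}$, the claim follows after enlarging $C_1$.
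\end{IEEEproof}

Next we combine about $k$ time scales. Each supplies $k$ directions, and each direction supplies $k$ digits. This is the origin of the exponent three.

\begin{proposition}
\label{prop:separation}
There are constants $C_2\ge1$ and $k_0$ such that the following holds for each integer $k\ge k_0$ with $e^{C_2k}\le n^{1/\nu}$. There exist a set $\mathcal{T}_k\subset[0,e^{C_2k}]$ of at most $2k^2$ times and a number $\theta_k\ge e^{-C_2k}$ such that
\begin{equation}
\label{eq:energy}
\Ex\sum_{t\in\mathcal{T}_k}x(t)^\top Lx(t)\le e^{-k}\theta_kn,
\end{equation}
while all nodes $i,j$ with $\rho(i,j)\ge e^{C_2k}$ satisfy
\begin{equation}
\label{eq:smallball}
\Prob\Big(\sum_{t\in\mathcal{T}_k}\big(x_i(t)-x_j(t)\big)^2\le\theta_k\Big)\le e^{-k^3/(2\nu)}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $H:=(3e^{3C_1})^4$ and $k':=\lfloor k/\nu\rfloor$, and define
\begin{gather*}
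\tau_0:=(2e^2H)^{2k},\qquad\tau_s:=H^{2s}\tau_0,\qquad\theta_k:=e^{2k}\tau_0^{-1-\nu/2}=(2eH)^{-2k}\tau_0^{-\nu/2},\\
\mathcal{T}_k:=\{m\tau_s\mid m,s\in\mathbb{N},\ k\le m<3k,\ 1\le s\le k'\}.
\end{gather*}
Choose $C_2$ so that $3C_1k\tau_{k'}\le e^{C_2k}$ and $\theta_k\ge e^{-C_2k}$. Since $\lambda e^{-\lambda t}\le1/t$, the bound \eqref{eq:heat} gives
\[
\Ex\,x(t)^\top Lx(t)=\tr(Le^{-2Lt})\le t^{-1}\tr e^{-Lt}\le\Lambda n\tau_0^{-1-\nu/2}
\]
for $t\in\mathcal{T}_k$. This proves \eqref{eq:energy} as soon as $2\Lambda k^2\le e^k$.

To prove \eqref{eq:smallball}, let $u:=e_i-e_j$ and consider the Gaussian vector $Z$ with entries
\[
Z_{s,m}:=u^\top e^{-(k+m)L\tau_s}(I-e^{-L\tau_s})^kx_0,\qquad1\le s\le k',\quad0\le m<k.
\]
We bound its covariance from below. A linear combination of its entries has standard deviation $\norm{\phi(L)u}$, where
\[
\phi=\sum_{s=1}^{k'}\phi_s,\qquad\phi_s(\lambda)=z^k(1-z)^kq_s(z)\big|_{z=e^{-\lambda\tau_s}}.
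\]
Here the polynomials $q_s$ have degree less than $k$, and their coefficients are those of the combination. Normalize so that $\max_s\norm{q_s}_1=\norm{q_p}_1=1$. The full coefficient vector then has Euclidean norm at most $\sqrt k$.

Let $\zeta$ be a complex root of $q_p$, and let $\zeta'$ be the nearest point of $[0,1]$. By treating $|\zeta|\le2$ and $|\zeta|>2$ separately, we see that
\[
|z-\zeta|\ge\tfrac13(1+|\zeta|)\,|z-\zeta'|\qquad\text{for }z\in[0,1].
\]
Also, $\norm{q_p}_1$ is at most the modulus of the leading coefficient times $\prod_\zeta(1+|\zeta|)$. Hence $|q_p|\ge3^{-k}|\tilde q|$ on $[0,1]$ for a monic $\tilde q$ with roots in $[0,1]$. Multiplying by a power of $z$, we may take $\tilde q$ to have degree exactly $k$. For large $k$, Lemma \ref{lem:single} applies to $z^k(z-1)^k\tilde q(z)$, which has degree $3k$. It gives
\begin{equation}
\label{eq:oneband}
\norm{\phi_p(L)u}\ge3^{-k}e^{-3C_1k}\tau_p^{-\nu/4}\ge H^{-3k/4}\tau_0^{-\nu/4}.
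\end{equation}

The bands $J_s:=[1/(H\tau_s),H/\tau_s)$ are disjoint. If $\lambda\ge0$ lies outside $J_s$, then one of $e^{-\lambda\tau_s}$ and $1-e^{-\lambda\tau_s}$ is at most $1/H$, so that $|\phi_s(\lambda)|\le H^{1-k}e^{-\lambda\tau_0}$. Therefore
\[
|\one_{J_p}(\lambda)\phi(\lambda)-\phi_p(\lambda)|\le kH^{1-k}e^{-\lambda\tau_0}\qquad\text{for all }\lambda\ge0.
\]
By \eqref{eq:heat}, $\norm{e^{-L\tau_0}u}\le2\Lambda^{1/2}\tau_0^{-\nu/4}$. Together with \eqref{eq:oneband}, this yields, for large $k$,
\[
\norm{\phi(L)u}\ge\big(H^{-3k/4}-2\Lambda^{1/2}kH^{1-k}\big)\tau_0^{-\nu/4}\ge\sqrt k\,\sigma_0,\qquad\sigma_0:=H^{-k}\tau_0^{-\nu/4}.
\]
So the covariance of $Z$ is at least $\sigma_0^2I$, and its density is at most $(2\pi\sigma_0^2)^{-kk'/2}$.

Each entry of $Z$ is a combination of the values $x_i(t)-x_j(t)$, $t\in\mathcal{T}_k$, with absolute coefficients summing to $2^k$. The event in \eqref{eq:smallball} thus implies $\norm{Z}_{\max}\le2^k\sqrt{\theta_k}=e^{-k}\sigma_0$. By the density bound, this has probability at most $e^{-k^2k'}\le e^{-k^3/(2\nu)}$.
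\end{IEEEproof}

\subsection{Excluding long edges}

For the rest of Section \ref{sec:stability}, put
\[
k_*:=\lceil(6\nu\log n)^{1/3}\rceil,\qquad\delta:=e^{-(C_2+2)k_*},\qquad\gamma:=1/C_2,
\]
and assume that $T\ge e^{C_2k_*}$. The Laplacians that fit the trajectory form the set
\[
\mathcal{S}:=\{S\in\mathcal{L}_d\mid\norm{(S-L)x(t)}\le\delta\sqrt n\text{ for all }t\in[0,T]\}.
\]

\begin{proposition}
\label{prop:long}
For $1\le r\le e^{C_2k_*}$,
\[
\Ex\max_{S\in\mathcal{S}}\sum_{\rho(i,j)>r}|S_{ij}|\le Cnr^{-\gamma}.
\]
\end{proposition}

\begin{IEEEproof}
Put $r_k:=e^{C_2k}$. For $k_0\le k<k_*$, let $\mathcal{P}_k$ consist of the ordered pairs with $r_k\le\rho(i,j)<r_{k+1}$. Let $\mathcal{P}_{k_*}$ consist of all pairs with $\rho(i,j)\ge r_{k_*}$. Call a pair in $\mathcal{P}_k$ \emph{exceptional} if the event in \eqref{eq:smallball} occurs.

For $k<k_*$, the expected number of exceptional pairs is at most $n\Lambda r_{k+1}^\nu e^{-k^3/(2\nu)}$. For $k=k_*$, it is at most $n^2\cdot n^{-3}$. In both cases it is at most $Cne^{-k}$. Each such pair has $|S_{ij}|\le d$.

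For the other pairs we use symmetry and the sign constraints, which give
\[
x^\top Sx=\tfrac12\sum_{i\ne j}|S_{ij}|(x_i-x_j)^2.
\]
Summing over $t\in\mathcal{T}_k$, we find that every $S\in\mathcal{S}$ satisfies
\[
\frac{\theta_k}{2}\sum_{\substack{(i,j)\in\mathcal{P}_k\\\text{not exceptional}}}|S_{ij}|\le\sum_{t\in\mathcal{T}_k}x(t)^\top Sx(t)\le\sum_{t\in\mathcal{T}_k}x(t)^\top Lx(t)+2k^2\delta\sqrt n\,\norm{x_0}.
\]
The right-hand side does not depend on $S$. By \eqref{eq:energy} and $\delta\le e^{-2k}\theta_k$, its expectation is at most $Cne^{-k}\theta_k$. Hence $\Ex\max_{S\in\mathcal{S}}\sum_{\mathcal{P}_k}|S_{ij}|\le Cne^{-k}$.

If $r\ge r_{k_0}$, we sum this bound starting from the largest $k$ with $r_k\le r$. For smaller $r$, the claim follows from $\sum_{i\ne j}|S_{ij}|\le dn$.
\end{IEEEproof}

\subsection{Determining short edges}

It remains to control the entries between nearby nodes. We do so by approximating local test vectors with combinations of the spectral components of $x_0$.

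For $h>0$ and $\omega\in\mathbb{R}$, partition the real line into the intervals $J=[\omega+sh,\omega+(s+1)h)$, $s\in\mathbb{Z}$. Let $\Pi_J$ be the spectral projection of $e^{-L}$ for $J$, and define
\[
D(u,v):=\sum_J\Big(\norm{\Pi_Ju}^2\norm{\Pi_Jv}^2-(u^\top\Pi_Jv)^2\Big)=\sum_J\norm{\Pi_Ju\wedge\Pi_Jv}^2.
\]
This quantity is small if, in each interval, the components of $u$ and $v$ are nearly parallel. It is also small if the spectral mass of $u$ is spread over many intervals.

\begin{lemma}
\label{lem:multiplicity}
Let Assumption \ref{as:main} hold, and let $1/\log n\le h\le1$. Let $u$ and $v$ be deterministic linear combinations of edge vectors, each with absolute coefficients summing to at most $R$. Then $\Ex D(u,v)\le CR^4\sqrt h$.
\end{lemma}

\begin{IEEEproof}
The quantity $(\Ex D(u,v))^{1/2}$ is the $L^2$ norm of an expression that is bilinear in $(u,v)$. By the triangle inequality, it suffices to prove $\Ex D(b_f,b_{f'})\le C\sqrt h$ for distinct edges $f,f'$. Note that $\Pi_J$ is a spectral projection of $L$ for an interval of length at most $\eta:=e^{2d}h$. At most $2+1/h$ intervals $J$ meet $[0,1]$.

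In case (a), put $U:=(b_f\ \ b_{f'})$, which has rank two. Write $L=L_0+U\diag(w_f,w_{f'})U^\top$, and condition on $L_0$. Let $\zeta$ have imaginary part $\eta$ and real part in the interval corresponding to $J$. Then $\Pi_J\le2\eta\Imag[(L-\zeta)^{-1}]$. The matrix $\Gamma:=U^\top(L_0-\zeta)^{-1}U$ has positive definite imaginary part, and so does $A:=-\Gamma^{-1}$. The resolvent identity gives
\[
U^\top(L-\zeta)^{-1}U=(\diag(w_f,w_{f'})-A)^{-1}.
\]
The determinant is monotone on positive semidefinite matrices. Hence \eqref{eq:minami} gives $\Ex\det(U^\top\Pi_JU)\le4\eta^2\pi^2\Lambda^2$. Summing over $J$, we obtain $\Ex D(b_f,b_{f'})\le Ch$.

In case (b), put $N:=n^{1/\nu}$. The path on $N$ nodes has eigenvalues $2-2\cos(\pi s/N)$ for $0\le s<N$, and the squared entries of its unit eigenvectors are at most $2/N$. An interval of length $\eta$ contains at most $1+CN\sqrt\eta$ of these eigenvalues. The spectral measure of the grid at a node is a convolution of $\nu$ spectral measures of the path. Thus $\norm{\Pi_Je_i}^2\le C(1/N+\sqrt h)\le C\sqrt h$. It follows that $D(b_f,b_{f'})\le\norm{b_{f'}}^2\max_J\norm{\Pi_Jb_f}^2\le C\sqrt h$.
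\end{IEEEproof}

\begin{lemma}
\label{lem:synthesis}
Fix $L$, $h$ and $\omega$, and put $g_J:=\Pi_Jx_0$. Let $\norm{u}\le1$ and $\kappa\in(0,1]$. There are random scalars $c_J$ and random vectors $\alpha,\beta$ such that $u=\sum_Jc_Jg_J+\alpha-\beta$ and, for every fixed $v$,
\[
\sum_Jc_J^2\le\kappa^{-2},\qquad\Ex\norm{\alpha}^2\le\kappa,\qquad\Ex(v^\top\beta)^2\le\kappa^{-2}D(u,v).
\]
\end{lemma}

\begin{IEEEproof}
Let $m_J:=\norm{\Pi_Ju}^2$. If $m_J=0$, we set $c_J:=0$ and discard $J$. The vectors $g_J$ are independent Gaussians with covariances $\Pi_J$. Write
\[
g_J=\frac{u^\top g_J}{m_J}\,\Pi_Ju+g_J'.
\]
Then $g_J'$ is centered and independent of $u^\top g_J$, and $v^\top g_J'$ has variance $\norm{\Pi_Jv}^2-(u^\top\Pi_Jv)^2/m_J$.

Set $c_J:=m_J/(u^\top g_J)$ if $|u^\top g_J|>\kappa\sqrt{m_J}$, and $c_J:=0$ otherwise. Then $c_J^2\le m_J/\kappa^2$ and $\Prob(c_J=0)\le\kappa$. The decomposition holds with
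\[
\alpha:=\sum_{J:\,c_J=0}\Pi_Ju,\qquad\beta:=\sum_Jc_Jg_J'.
\]
The first two bounds follow from $\sum_Jm_J\le1$ and the orthogonality of the vectors $\Pi_Ju$. For the third, the variables $c_Jv^\top g_J'$ are independent and centered, so their variances add.
\end{IEEEproof}

\begin{proposition}
\label{prop:short}
Under Assumption \ref{as:main}, $\Ex\max_{S\in\mathcal{S}}\norm{S-L}_1\le Cn(\log n)^{-c}$.
\end{proposition}

\begin{IEEEproof}
Put
\[
N:=k_*,\qquad h:=N^{-1/4},\qquad r:=N^{1/(32(\nu+2))},\qquad\kappa:=r^{-\gamma/3}.
\]
Choose $\omega$ uniformly in $[0,h)$, independently of the weights and of $x_0$. For $S\in\mathcal{S}$, let $\Delta:=S-L$. Define the local part of row $i$, and its response to the spectral components, by
\[
v_i:=\sum_{j\in B(i,r)\setminus\{i\}}\Delta_{ij}(e_j-e_i),\qquad\xi_i:=\Big(\sum_J(v_i^\top g_J)^2\Big)^{1/2}.
\]

\emph{Step 1: $\Delta$ nearly annihilates the components $g_J$.} Consider the Bernstein polynomials
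\[
p_J(z):=\sum_{0\le m\le N,\ m/N\in J}\binom Nmz^m(1-z)^{N-m}.
\]
They satisfy $\sum_J\norm{p_J}_1\le3^N$. Since $N\le T$, the definition of $\mathcal{S}$ gives $\sum_J\norm{\Delta p_J(e^{-L})x_0}\le3^N\delta\sqrt n$.

Let $z\in[0,1]$, and let $X$ be binomial with parameters $N$ and $z$. The sum $\sum_J|\one_J(z)-p_J(z)|$ is twice the probability that $X/N$ and $z$ lie in different intervals. Its average over $\omega$ is at most $2\Ex|X/N-z|/h\le N^{-1/4}$. Each summand is at most one, so the same bound holds for the sum of squares. Summing over the eigenvalues of $e^{-L}$ gives
\[
\Ex\sum_J\norm{g_J-p_J(e^{-L})x_0}^2\le nN^{-1/4}.
\]
As $\norm{\Delta}\le4d$ and $3^N\delta\le e^{-N}$, we conclude that
\begin{equation}
\label{eq:components}
\Ex\max_{S\in\mathcal{S}}\Big(\sum_J\norm{\Delta g_J}^2\Big)^{1/2}\le C\sqrt n\,N^{-1/8}.
\end{equation}

\emph{Step 2: so do the local parts.} Since $\Delta\one=0$, and $L_{ij}=0$ when $\rho(i,j)>r$,
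\[
v_i^\top g_J=(\Delta g_J)_i-\sum_{j:\,\rho(i,j)>r}S_{ij}\big((g_J)_j-(g_J)_i\big).
\]
Put $\mu_i:=\sum_{j:\rho(i,j)>r}|S_{ij}|\le d$ and $\chi_i:=(\sum_J(g_J)_i^2)^{1/2}$, so that $\sum_i\chi_i^2=\norm{x_0}^2$. The triangle inequality and the symmetry of $S$ give
\[
\sum_i\xi_i\le\sqrt n\Big(\sum_J\norm{\Delta g_J}^2\Big)^{1/2}+2\sum_i\mu_i\chi_i.
\]
The last sum is at most $(d\sum_i\mu_i)^{1/2}\norm{x_0}$. By \eqref{eq:components}, Proposition \ref{prop:long} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:xi}
\Ex\max_{S\in\mathcal{S}}\sum_i\xi_i\le Cn\big(N^{-1/8}+r^{-\gamma/2}\big)\le Cnr^{-\gamma/2}.
\end{equation}

\emph{Step 3: one entry in each row.} For every $i$, fix a node $j_i\in B(i,r)\setminus\{i\}$ and put
\[
u_i:=e_{j_i}-|B(i,r)|^{-1}\one_{B(i,r)}.
\]
Then $\norm{u_i}\le1$ and $v_i^\top u_i=\Delta_{ij_i}$. Apply Lemma \ref{lem:synthesis} to $u_i$, conditionally on $L$ and $\omega$, to obtain vectors $\alpha_i$ and $\beta_i$. These do not depend on $S$. Since $\norm{v_i}\le4d$ and $|\Delta_{ij}|\le d$,
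\[
|\Delta_{ij_i}|\le\kappa^{-1}\xi_i+4d\norm{\alpha_i}+d\sum_{j\in B(i,r)}|(e_j-e_i)^\top\beta_i|.
\]
Both $u_i$ and $e_j-e_i$ are combinations of edge vectors with absolute coefficients summing to at most $2r$. By Lemmas \ref{lem:multiplicity} and \ref{lem:synthesis}, each term of the last sum has expectation at most $C\kappa^{-1}r^2h^{1/4}$. Using \eqref{eq:volume} and \eqref{eq:xi}, we obtain
\begin{equation}
\label{eq:entry}
\Ex\max_{S\in\mathcal{S}}\sum_i|\Delta_{ij_i}|\le Cn\big(\kappa^{-1}r^{-\gamma/2}+\sqrt\kappa+\kappa^{-1}r^{\nu+2}h^{1/4}\big)\le Cnr^{-\gamma/6}.
\end{equation}

\emph{Step 4: all entries.} Let $R:=r^{\gamma/(6(\nu+\gamma))}\in[1,r]$. At most $\Lambda R^\nu$ choices of $(j_i)_i$ cover all pairs with $0<\rho(i,j)\le R$. We use \eqref{eq:entry} for these pairs and Proposition \ref{prop:long} for the others. Since $\Delta\one=0$, the diagonal contributes no more than the off-diagonal entries. Hence
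\[
\Ex\max_{S\in\mathcal{S}}\norm{\Delta}_1\le Cn\big(R^\nu r^{-\gamma/6}+R^{-\gamma}\big)\le CnR^{-\gamma}.
\]
This proves the claim, because $R$ is a fixed positive power of $k_*\ge\ell$.
\end{IEEEproof}

We can now pass from the Lyapunov equation to the set $\mathcal{S}$.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $S\in\mathcal{L}_d$ satisfy $\norm{SP+PS+Q}_{\max}\le\varepsilon$, and put $\Delta:=S-L$. Since $SP+PS+Q=\Delta P+P\Delta$,
\[
\int_0^T\norm{\Delta x(t)}^2dt=\tfrac12\tr\big(\Delta(\Delta P+P\Delta)\big)\le\tfrac12\norm{\Delta}_1\,\varepsilon\le2dn\varepsilon.
\]
Suppose that $\norm{x_0}^2\le2n$. Then the function $\norm{\Delta x(t)}/\sqrt n$ and its Lipschitz constant are both at most $C$. If its maximum on $[0,T]$ is $m$, it is at least $m/2$ on a subinterval of length $cm$. Hence $m\le C\varepsilon^{1/3}$.

Since $k_*\le C\ell$, a large enough $C_0$ ensures both $C\varepsilon^{1/3}\le\delta$ and $T\ge e^{C_2k_*}$. Thus $S\in\mathcal{S}$, and Proposition \ref{prop:short} applies. By Chebyshev's inequality, the event $\norm{x_0}^2>2n$ has probability at most $2/n$. It contributes at most $8d/n$ to $\Ex\mathcal{A}(T,\varepsilon)$.
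\end{IEEEproof}

\section{Main results: reconstruction from noisy measurements}
\label{sec:reconstruction}

We turn to Problem \ref{pr:digits}. We first give an algorithm, and then show that no method improves on the order of its number of digits.

\subsection{Reconstruction by linear programming}

\begin{algorithm}[H]
\caption{Reconstruction from one noisy trajectory}
\label{alg}
\begin{algorithmic}[1]
\Require A measurement $y$ on $[0,T]$, and the bounds $a$ and $d$;
\Ensure A Laplacian $\hat L$ and an edge set $\hat E$;
\State Compute $\tilde P$ and $\tilde Q$ by substituting $y$ for $x$ in \eqref{eq:PQ};
\State Let $\hat L$ minimize $\norm{S\tilde P+\tilde PS+\tilde Q}_{\max}$ over $S\in\mathcal{L}_d$;
\State \Return $\hat L$ and $\hat E:=\{\{i,j\}\mid i\ne j,\ |\hat L_{ij}|\ge a/2\}$.
\end{algorithmic}
\end{algorithm}

Step 2 is a linear program with $O(n^2)$ variables and constraints.

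\begin{corollary}
\label{cor:alg}
Let Assumption \ref{as:main} hold, and let $T=e^{C_0\ell}$ and $\sigma\le e^{-3C_0\ell}$. For every measurement satisfying \eqref{eq:noise}, the output of Algorithm \ref{alg} satisfies
\[
\Ex\norm{\hat L-L}_1+\Ex|\hat E\triangle E|\le Cn(\log n)^{-c}.
\]
\end{corollary}

\begin{IEEEproof}
With probability at least $1-1/n$, we have $\norm{x(t)}_{\max}\le\norm{x_0}_{\max}\le\log n$ for all $t$. On this event, the entries of $\tilde P-P$ and $\tilde Q-Q$ are at most $CT\sigma\log n$ in modulus. For each $S\in\mathcal{L}_d$, the exact and measured residuals then differ entrywise by at most $CT\sigma\log n$.

The exact residual of $L$ is zero. Hence that of the minimizer $\hat L$ is at most $CT\sigma\log n\le e^{-C_0\ell}$, and Theorem \ref{th:main} applies. The complementary event contributes at most $4d$ to $\Ex\norm{\hat L-L}_1$. Finally, each misclassified pair produces two entries of $\hat L-L$ of modulus at least $a/2$. Thus $|\hat E\triangle E|\le\norm{\hat L-L}_1/a$.
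\end{IEEEproof}

\subsection{A matching lower bound}

The next theorem holds even if the observer knows the network up to the labeling of its nodes. For comparison, the trivial estimate $\hat E=\emptyset$ makes $|E|$ errors.

\begin{theorem}
\label{th:lower}
Take any spatial Laplacian and relabel its nodes uniformly at random. Let $x_0$ be an independent standard Gaussian vector. Let $0<\sigma<1$ and $2\le T\le\infty$, and put $b:=\log(1/\sigma)+\log\log n$. There is a measurement $y$ of precision $\sigma$ such that every estimator $\hat E=\hat E(y)$ satisfies
\[
\Ex|\hat E\triangle E|\ge|E|-Cn\,\frac{b^2\min\{b,\log T\}}{\log n}.
\]
\end{theorem}

\begin{IEEEproof}
Write $L$ for the relabeled Laplacian, and put $\beta:=\min\{b,\log T\}$. We may assume that $b^2\le\log n$, since otherwise the claim is trivial.

We first construct a measurement with few possible values. Put $T_1:=(\Lambda\sigma^{-2}\log^2n)^{2/\nu}\le e^{Cb}$. By \eqref{eq:heat}, each $x_i(T_1)$ has variance at most $\sigma^2/\log^2n$. Hence, with probability $1-o(1/n)$, we have $\norm{x(t)}_{\max}\le\sigma$ for all $t\ge T_1$.

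Cover $[0,\min\{T,T_1\}]$ by $[0,1]$ and the intervals $[2^{s-1},2^s]$ for $1\le s\le C\beta$. On these intervals, respectively,
\begin{equation}
\label{eq:expansion}
x(t)=\sum_{m\ge0}\Big(\frac t2\Big)^m\frac{(-2L)^m}{m!}x_0,\qquad x(t)=\sum_{m\ge0}\Big(1-\frac t{2^s}\Big)^m\frac{(2^sL)^me^{-2^sL}}{m!}x_0.
\end{equation}
The scalar factors are at most $2^{-m}$. Given $L$, the entries of the coefficient vectors are centered Gaussians with standard deviation at most $e^{4d}$. By a union bound, with probability $1-o(1/n)$, all entries of order $m$ are at most $(m+1)\log n$ in modulus, simultaneously for all $m$ and all intervals.

When both of these events occur, define $y$ as follows. For $t\le T_1$, truncate \eqref{eq:expansion} after $Cb$ terms and round the coefficient entries to the nearest multiple of $\sigma/2$. Each operation causes an error of at most $\sigma/2$. For $t>T_1$, put $y(t):=0$. When either event fails, put $y:=x$. Then \eqref{eq:noise} always holds. Moreover, with probability at least $1-1/n$, the signal $y$ lies in a deterministic set $\mathcal{Y}$ with
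\[
\log|\mathcal{Y}|\le Cnb^2\beta.
\]
Indeed, each node has at most $Cb\beta$ coefficients, and each coefficient takes at most $e^{Cb}$ values.

Now fix a set $F$ of at most $dn$ pairs and an integer $q\ge1$. If $|F\cap E|\ge2dq$, then $q\le n/4$, and $F\cap E$ contains $q$ disjoint edges. Revealing the labeling one node at a time shows that $q$ given disjoint pairs all belong to $E$ with probability at most $(2d/n)^q$. Therefore
\[
\Prob(|F\cap E|\ge2dq)\le2^{dn}(2d/n)^q.
\]
Take $q:=\lceil Cnb^2\beta/\log n\rceil$ with $C$ large, and apply a union bound over the outputs $\hat E(y)$, $y\in\mathcal{Y}$. With probability at least $1-2/n$, either $|\hat E|>dn$ or $|\hat E\cap E|<2dq$. Since $|E|\le dn/2$, in both cases $|\hat E\triangle E|\ge|E|-2dq$. Taking expectations completes the proof.
\end{IEEEproof}

Since $|E|\ge n-1$, an expected error of $o(n)$ requires $b^2\min\{b,\log T\}\ge c\log n$. Thus at least $c\ell$ digits are necessary for every horizon. Together with Corollary \ref{cor:alg}, this answers Problem \ref{pr:digits} for the networks of Assumption \ref{as:main}: the required number of digits is of order $(\log n)^{1/3}$. The same inequality shows that with $O(\ell)$ digits one needs $\log T=\Omega(\ell)$. The logarithm of the horizon in Corollary \ref{cor:alg} is therefore also of optimal order.

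\begin{remark}
For a fixed horizon, Theorem \ref{th:lower} requires $\Omega(\sqrt{\log n})$ digits. Nearly as many are needed, for every horizon, if Definition \ref{def:spatial} is replaced by a spectral gap $\lambda_2(L)\ge c$. In that case $x_i(t)$ has variance at most $1/n+e^{-2ct}$. The proof then applies with $T_1=O(b)$ and gives $b^2\log b=\Omega(\log n)$. In this sense, fast consensus makes reconstruction harder.
\end{remark}

\begin{remark}
Let $T=e^{C_0\ell}$ and $\sigma=e^{-3C_0\ell}$. With high probability, the measurement constructed above spans a space of dimension $O(\ell^2)$. So Algorithm \ref{alg} succeeds even with a Gramian $\tilde P$ of rank $O((\log n)^{2/3})$. The exact Gramian is also extremely ill-conditioned. There is a unit vector $v$ orthogonal to the first $cn/\ell$ coefficient vectors of \eqref{eq:expansion} on each of the $O(\ell)$ intervals covering $[0,T]$. It satisfies $v^\top Pv\le e^{-cn/\ell}\norm{x_0}^2$. An argument based on the invertibility of $P$ would therefore call for $n^{1-o(1)}$ digits.
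\end{remark}

\section{Illustrative example}
\label{sec:example}

We verify Definition \ref{def:spatial} for sensor networks. Let $\nu$ be an integer, and divide the cube $[0,N]^\nu$ into unit cells. Place between $1$ and $m$ sensors at arbitrary positions in the interior of each cell. Suppose that sensors in the same cell, or in cells sharing a face, are linked, and that no link is longer than $\varrho$. This includes the geometric link model used in \cite{WTC}, for such a deployment and any fixed range $\varrho>\sqrt{\nu+3}$. It also includes the grid.

We use a standard heat kernel theorem \cite{Delmotte,Barlow}. Consider an infinite bounded-degree graph with weights in $[a,1]$ that is \emph{roughly isometric} to $\mathbb{Z}^\nu$. For our purposes, this means that some map from its nodes onto $\mathbb{Z}^\nu$ preserves distances up to multiplicative and additive constants. Then its heat kernel satisfies \eqref{eq:heat} for all $t\ge\max\{1,\rho(i,j)\}$, and is at most $Ce^{-c\rho(i,j)}$ for $t\le\rho(i,j)$. The constants depend only on those in the hypotheses.

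\begin{proposition}
For every choice of weights in $[a,1]$, the sensor network above is spatial, with $d$ and $\Lambda$ depending only on $\nu$, $m$, $\varrho$ and $a$.
\end{proposition}

\begin{IEEEproof}
In this proof, constants depend on $\nu$, $m$, $\varrho$ and $a$. The degrees are bounded, and $N^\nu\le n\le mN^\nu$. The graph distance between distinct sensors is comparable to one plus their Euclidean distance. This gives \eqref{eq:volume}.

Tile $\mathbb{R}^\nu$ by reflecting the cube, with its sensors and weighted links, repeatedly in its faces. For each face, join every sensor in a cell along that face to its mirror image by a link of weight one. The resulting graph is roughly isometric to $\mathbb{Z}^\nu$. The new links join copies of the same sensor, so they do not affect reflection-invariant states. Hence $(e^{-Lt})_{ij}$ is the sum, over all copies of $j$, of the heat kernel of the infinite graph from $i$ to that copy. The nearest copy is at distance $\rho(i,j)$.

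Let $\max\{1,\rho(i,j)\}\le t\le n^{1/\nu}$. The nearest copy gives the lower bound in \eqref{eq:heat}. Since $t\le CN$, only boundedly many copies lie within distance $t$, and each obeys the upper bound. The remaining copies contribute at most $Ce^{-ct}$ in total. As $\rho(i,j)\le t$, this term is absorbed by enlarging $\Lambda$.
\end{IEEEproof}

Consequently, suppose that the link weights of such a network are independent with bounded densities, for example because of small independent tolerances of fixed size around arbitrary nominal values. Then one consensus run from a standard Gaussian initial state, recorded to $O((\log n)^{1/3})$ digits over the horizon of Corollary \ref{cor:alg}, lets Algorithm \ref{alg} find all but a vanishing expected fraction of the links. The sensor positions are not used.

\section{Conclusions}
\label{sec:conclusions}

We have shown that the constrained Lyapunov equation of \cite{WTC}, with a bound on the diagonal, is stable far beyond the regime in which its Gramian can be inverted. For spatial networks satisfying Assumption \ref{as:main}, a linear program recovers all but a vanishing fraction of the edges from $O((\log n)^{1/3})$ digits of one trajectory. No method improves on this order under worst-case bounded errors. The reason is that neighbors agree long before distant nodes do, and the symmetry and sign constraints turn this difference into a bound on spurious long edges.

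The results are asymptotic, and the constants are too large to predict performance on small networks. We have not proved recovery of every edge. It also remains open to treat Poisson deployments, which have holes and unbounded degrees, and non-Gaussian initial states.

\end{document}
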